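# Causal Strategic Learning with Heterogeneous Agents: What Survives Selection and What Cooperation Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which causal effects can be learned when strategic agents respond to incentives differently, several decision makers compete for them, and outcomes are seen only for those who enrol. Existing identification results need either all outcomes to be seen or all agents to respond identically. We let responses depend polynomially on latent traits, which may be correlated with baselines, enrolment choices and confounders.

Firstly, we show that a rank condition defines a *blind space* of causal parameters. Every linear functional orthogonal to it can be estimated at rate $T^{-1/2}$, however selective the rule and however small its perturbations. For smooth populations and bounded enrolment regions, no other linear functional can be estimated at any polynomial rate.

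Secondly, we compute the blind space of every coalition. With $m$ covariates and a generic response model, a competing decision maker can learn its causal parameter alone if and only if there are at most $m-2$ traits. Cooperation by everyone raises this limit to $m-1$, and partial cooperation leaves it unchanged.

**Keywords:** Causal Inference · Strategic Learning · Selection Bias

## 1 Introduction

People who are scored by a published rule adapt to it (Hardt et al., 2016). Whether this is improvement or gaming depends on which covariates cause the outcome (Miller et al., 2020). Causal strategic learning aims to recover these causal effects from the responses that the rules provoke (Shavit et al., 2020).

Consider a college, the *decision maker* (DM), that scores applicants, the *agents*, on SAT results and high school GPA. Harris et al. (2022) show that the scoring rule is a valid instrument even if applicants differ in how they turn effort into results. Their method needs the college GPA of every applicant. Vo et al. (2024) observe that a college sees only the students it enrols, and that this invalidates the instrument. They restore identification when all agents have the same effort conversion and the same preferences over colleges. Rescaling a rule then moves everyone equally and preserves the ranking. With several colleges, their protocol has all of them rescale together. They leave heterogeneous agents open, and their evidence that cooperation is needed comes from simulations.

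Heterogeneity and selection are difficult in combination. When the reward for SAT rises, students who can afford tutoring overtake those who cannot. The enrolled class changes in its unobserved composition as well as in its scores. Work on strategic agents with selective labels addresses regret and retraining (Harris et al., 2023; Valdrighi et al., 2026), but not this confounding. Classical selection corrections (Heckman, 1979; Das et al., 2003) vary the probability of selection at fixed covariates, whereas a cutoff makes that probability zero or one. Control functions generally fail when the first stage has random coefficients (Kasy, 2011).

We show that the answer depends on the *dimension* of the heterogeneity, whatever its magnitude. If agents differ along few enough directions, the density of their covariates satisfies a partial differential equation in the rule and the covariates. The same operator, applied to a bump function inside the enrolment region, gives an exactly valid instrument. We prove that these instruments recover the causal parameter up to an explicit subspace, and we prove a matching impossibility theorem. Together, these results identify when cooperation is necessary.

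Several ingredients have precedents. Removing latent types with an annihilating moment function is the idea of functional differencing (Bonhomme, 2012). Navjeevan et al. (2023) characterise identification for discrete treatments through a related operator equation. Differential equations for integrals over families of lines go back to John (1938), and Botosaru and Powell (2026) use differential operators to construct observationally equivalent laws of random coefficients. Our lower bound adapts Hörmander's staircase construction of fundamental solutions and the moment matching of Lepski et al. (1999). To our knowledge, the instruments, the rank criterion and the characterisation of coalitions are new.

Section 2 gives the model, Section 3 the results, and Section 4 worked examples. Section 5 concludes. The appendices contain all proofs.

## 2 Causal Strategic Learning with Heterogeneous Agents

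**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf e_l$ for the standard basis vectors, $\operatorname{col}$ for column space, and $\dagger$ for the pseudo-inverse. The symbol $\lesssim$ hides a constant factor.

There are $n$ DMs and $T$ rounds. In each round, DM $j$ publishes $\theta_j\in\mathbb R^m$ and one agent arrives. Agents' types $(B,\Lambda,\Gamma,C,O)$ are i.i.d., and each is independent of the current rules and of the past.

**Agents' responses.** An agent has a baseline $B\in\mathbb R^m$, an effort conversion matrix $\mathcal E$, and preference weights $\Gamma_j\ge0$ with $\sum_j\Gamma_j=1$. A different total weight can be absorbed into $\mathcal E$. With the quadratic effort cost of Vo et al. (2024), the best response is

$$X=B+M(\Lambda)\sum_{j=1}^n\Gamma_j\theta_j,\qquad M(\Lambda)=\mathcal E\mathcal E^\top .$$

Here $\Lambda\in\mathbb R^k$ is a vector of latent *traits*, and $M$ is a polynomial map into symmetric matrices. Homogeneous conversion is the case $k=0$. Unrestricted heterogeneity takes the entries of $M$ as the traits.

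**Selection and compliance.** Offers are known functions of the published rules and of $X$. The leading example is *top-$\rho$ ranking*, used in the experiments of Vo et al. (2024), where DM $j$ makes an offer if $\theta_j^\top X$ exceeds its $(1-\rho_j)$-quantile. An agent with offer set $A\subseteq[n]$ enrols with $Z=C(A)\in A\cup\{0\}$. The choice function $C$ is part of the type and may be correlated with the rest of it.

**Decision maker's objective.** DM 1 observes

$$Y=X^\top\theta^*+O\qquad\text{only when }Z=1,$$

and wishes to learn $\theta^*$. We call the law of $(B,\Lambda,\Gamma,C)$ the *population*. For a given population, $\mathcal F$ denotes the outcome models with $\|\theta^*\|\le1$ and $\mathbb E[O^2]\le2$. The confounder $O$ may depend on the rest of the type in any way.

## 3 Main Results

The recovery results use two assumptions on the population.

- **A1.** *Continuous traits:* $(\Lambda,\Gamma)$ is bounded and has a density on the product of $\mathbb R^k$ and the simplex.
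- **A2.** *Noisy baselines:* $B=B_0+B_1$, where $B_1$ is a centred nondegenerate Gaussian vector independent of $(B_0,\Lambda,\Gamma,C)$.

The covariance of $B_1$ is unknown and may be arbitrarily small. The law of $B_0$ is unrestricted, and $O$ may depend on $B_1$.

### 3.1 Impact of Selection

We begin with $n=1$.

**Definition 1 (Blind space).** Let $D(\lambda,\xi)=[\partial_1M(\lambda)\xi,\dots,\partial_kM(\lambda)\xi]$, an $m\times k$ matrix. The blind space is the linear subspace

$$N=\{v\in\mathbb R^m:\ M(\lambda)v\in\operatorname{col}D(\lambda,\xi)\ \text{ for almost every }(\lambda,\xi)\in\mathbb R^k\times\mathbb R^m\}.$$

The vector $Mv$ describes how $v^\top X$ reacts to incentives. The columns of $D$ describe how agents differ in the reaction of a score $\xi^\top X$. A direction is blind when the first can be imitated by the second.

**Causal parameter estimation.** The DM posts $\bar\theta_1+\delta$, where $\delta$ is drawn afresh in each round, uniformly from an open ball $\mathcal B$ around zero. We need one condition on selection.

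- **A3.** *Window:* there are an open ball $U\subset\mathbb R^m$ and an offer set $A$ with $\Pr(C(A)=1)>0$, such that for all $\delta\in\mathcal B$ an agent with $X\in U$ receives exactly the offers $A$.

For top-$\rho$ ranking with nonzero rules, A3 holds for small $\mathcal B$ whenever DM 1 enrols a positive fraction of agents. This is true for any $n$: some open cell between the cutoff hyperplanes has positive enrolment, and the hyperplanes move continuously with $\delta$.

Let $\mathcal P_d$ be the space of real homogeneous polynomials $P(\eta,\xi)$ of degree $d$ on $\mathbb R^m\times\mathbb R^m$, and write $P(\partial)=P(\partial_\delta,\partial_x)$. Suppose $P(-M(\lambda)\xi,\xi)\equiv0$, and let $\psi$ be a bump function supported in $\mathcal B\times U$. Then $P(\partial)\psi$ is a sum of total derivatives along the response of every agent. It therefore averages to zero agent by agent, and it vanishes near every cutoff. Algorithm 1 finds these polynomials from the data and uses the resulting instruments.

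> **Algorithm 1: Differential Instrument Regression**
>
> **Require:** a degree $d$ and a window $\mathcal B\times U$. Let $P_1,\dots,P_L$ be the monomial basis of $\mathcal P_d$.
>
> 1. Fix a smooth, compactly supported probability density $\psi$ on $\mathbb R^{2m}$ and a ball of centres $z$ for which $\psi(\cdot-z)$ is supported in $\mathcal B\times U$. Draw $z_1,\dots,z_L$ independently and uniformly from that ball.
> 2. For $V\in\{1,X_1,\dots,X_m,Y\}$, form the $L\times L$ matrix $\hat G[V]$ whose $(a,b)$ entry is the sample mean of
> $$\mathbf 1\{Z=1\}\,V\,(P_b(\partial)\psi)\big((\delta,X)-z_a\big).$$
> 3. Set to zero the singular values of $\hat G[1]$ below $T^{-1/4}$. Let $\hat\Pi$ be the orthogonal projector onto the resulting kernel.
> 4. Form the linear map $\hat H:v\mapsto\sum_lv_l\hat G[X_l]\hat\Pi$ and truncate its singular values in the same way.
> 5. Return $\hat\theta=\hat H^\dagger(\hat G[Y]\hat\Pi)$.

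**Theorem 3.1 (Recovery).** *Suppose A1–A3 hold. There is an integer $d_0$, depending only on $M$, such that for every $d\ge d_0$ and almost every draw of the centres,*

$$\hat\theta=\operatorname{proj}_{N^\perp}\theta^*+O_P(T^{-1/2})\qquad\text{uniformly over }\mathcal F .$$

Relevance of the instruments is part of the conclusion, and it holds for every population satisfying the assumptions. The algorithm uses only enrolled agents. Apart from an upper bound on $d_0$, it needs no knowledge of $M$ or $k$.

**Limits of learning.** Now let the DM choose its rules adaptively from a bounded set $\Theta$. Let $K$ be a closed set containing the covariates of enrolled agents under all these rules. Call a unit vector $\nu$ *regular at $\lambda$* if $D(\lambda,\nu)$ has the largest rank that $D$ attains anywhere.

- **A4.** *Smooth population:* given each value of $C$, the baseline $b$ and the vector $\omega=(\lambda,\gamma)$ have a joint density $q(\omega)p(b\mid\omega)$. Here $q^\beta\in C_c^\infty$ for all $\beta>0$. The function $p$ is positive and smooth, and $p$ and all its derivatives are $O(e^{-\beta\|b\|})$ for every $\beta$, locally uniformly in $\omega$.
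- **A5.** *One-sided enrolment:* for each $\lambda$ in the support of $\Lambda$, some $\nu$ that is regular at $\lambda$ has $\inf_{x\in K}\nu^\top x>-\infty$.

A standard bump density $q$, with Gaussian baselines whose mean and covariance vary smoothly in $\omega$, satisfies A1, A2 and A4. For bounded $K$, A5 excludes only a proper algebraic set of traits. For affine $M$ it excludes none, and almost every $\nu$ is regular.

**Theorem 3.2 (Impossibility).** *Suppose A4 and A5 hold. Allow the DM to know the population and to observe $(X,C)$ for every agent.*

*(a) For every $v\in N$ there is an integrable function $g$ of the type such that the models $(\theta^*,O)$ and $(\theta^*+v,O-g)$ have the same regression function $\mathbb E[Y\mid X,Z=1]$ under every rule in $\Theta$. If outcomes may also contain noise with mean zero given the type and the rules, then $\theta^*$ and $\theta^*+v$ can generate identical laws of the data.*

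*(b) If $K$ is bounded and $u\notin N^\perp$, then for every $\alpha>0$,*

$$\liminf_{T\to\infty}\ \inf_{\text{policy},\,\hat\mu}\ \sup_{\mathcal F}\ \Pr\big(|\hat\mu-u^\top\theta^*|\ge T^{-\alpha}\big)\ge\tfrac12 .$$

Part (b) holds in the model of Section 2, with no additional noise. Under A1–A5 with bounded $K$, the two theorems therefore give a dichotomy. **The functional $u^\top\theta^*$ is estimable at the parametric rate if $u\perp N$, and at no polynomial rate otherwise.**

A DM that rotates its ranking may have an enrolment region that lies in no half-space. For the richest trait models, part (a) holds nonetheless.

**Proposition 1 (Unrestricted heterogeneity).** *Suppose A4 holds and $\partial_lM=\mathbf e_l\mathbf e_l^\top$ for all $l\in[m]$, as for diagonal or unrestricted $M$. Let DM 1 use top-$\rho$ ranking with $\rho<1$ and with $\theta_1$ in a compact subset of $(0,\infty)^m$. Then Theorem 3.2(a) holds for every $v\in\mathbb R^m$. This remains true for any $n$, with all rules chosen jointly from a bounded set.*

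Thus the tolerance of unrestricted heterogeneity in Harris et al. (2022) does not survive the rejection of any positive fraction of applicants.

### 3.2 Impact of Competition

Let $n\ge2$, and let $S\ni1$ be a *coalition*. Its members coordinate their rules, while the other DMs keep theirs fixed. Put

$$D_S(\lambda,\xi)=\begin{cases}D(\lambda,\xi)&\text{if }S=[n],\\ [\,M(\lambda)\xi,\ D(\lambda,\xi)\,]&\text{if }S\ne[n].\end{cases}$$

Define $N_S$ and regular directions as before, with $D_S$ in place of $D$.

**Definition 2 (Common-shift protocol).** If $S=[n]$, every DM $j$ posts $\bar\theta_j+\delta$ with the same $\delta$. Otherwise only DM 1 adds $\delta$.

**Theorem 3.3 (Recovery and impossibility, extended).** *For every coalition $S$:*

1. *Theorem 3.1 holds with $N_S$ in place of $N$ under the protocol of Definition 2.*
2. *Theorem 3.2 holds with $N_S$ in place of $N$ for all adaptive policies that choose $(\theta_j)_{j\in S}$ from a bounded set $\Theta$.*

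An agent's interest in the coalition, $\sum_{j\in S}\Gamma_j$, scales their response and acts as one more latent trait. It is the same for all agents only when every DM joins. In particular, a coalition that omits one DM has the same blind space as DM 1 alone.

**Corollary 3.4 (Cooperation is worth one trait).** *For each $m$ and $k$ there is a proper algebraic set of $(k+1)$-tuples of symmetric matrices with the following property. If $(M,\partial_1M,\dots,\partial_kM)$ lies outside it at some $\lambda$, the blind spaces are:*

| Number of traits | $N_S$ for $S\neq[n]$ | $N_{[n]}$ | Role of full cooperation |
|---|---|---|---|
| $k\le m-2$ | $\{0\}$ | $\{0\}$ | unnecessary |
| $k=m-1$ | $\mathbb R^m$ | $\{0\}$ | necessary and sufficient |
| $k\ge m$ | $\mathbb R^m$ | $\mathbb R^m$ | insufficient |

Recovery does not require outsiders to stand still. If they draw their rules i.i.d., independently of $\delta$, and A3 continues to hold, their incentives are absorbed into $B_0$.

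## 4 Examples

**Absolute advantage.** Let $M=\lambda M_0$ with $\lambda>0$, $M_0$ positive definite and $m\ge2$. This is the homogeneous conversion model of Vo et al. (2024), with their restrictions on preferences and compliance removed. Here $\operatorname{col}D_S=\mathbb R M_0\xi$, so $N_S=\{0\}$ and no cooperation is needed. For $m=2$ and $M_0$ the identity, an instrument is

$$\partial_{\delta_1}\partial_{x_2}\psi-\partial_{\delta_2}\partial_{x_1}\psi .$$

In this example the outcome need not be linear.

**Proposition 2 (Nonlinear outcomes).** *In this model, suppose A1–A3 hold and $Y=\Phi(X)+O$, with $\Phi\in C^1$ and $O$ integrable. Then DM 1 alone identifies $\Phi$ on $U$ up to an additive constant.*

**Comparative advantage.** Let $M=\operatorname{diag}(1+\lambda,1-\lambda)$ with $|\lambda|<1$. Some students improve more easily on the SAT and others on GPA. Then $D=(\xi_1,-\xi_2)^\top$ and $N_{[n]}=\{0\}$, with instrument

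$$\partial_{\delta_1}\partial_{x_2}\psi+\partial_{\delta_2}\partial_{x_1}\psi+2\,\partial_{x_1}\partial_{x_2}\psi .$$

For $S\ne[n]$ we have $\det D_S=-2\xi_1\xi_2$, so $N_S=\mathbb R^2$.

For a concrete market, let three colleges rank with rules near $(1,1)$, $(1,0)$ and $(0,1)$. Suppose students accept college 1 exactly when it is their only offer. If its rivals are selective enough, college 1 enrols a triangle of applicants, so $K$ is bounded. In a smooth population it learns $\theta^*$ at rate $T^{-1/2}$ when both rivals cooperate, and at no polynomial rate when either keeps its rule fixed.

**Separate skills.** Let $M=\operatorname{diag}(\lambda_1M_1,\dots,\lambda_kM_k)$ with positive definite blocks $M_l$. For every $S$, a vector $v$ is blind exactly when each of its blocks is parallel to the corresponding block of almost every $\xi$. Hence a covariate's effect is recoverable exactly when it shares its skill with at least one other covariate.

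## 5 Conclusion

Selection hides the causal directions that differences between agents can imitate, and a rank condition says which these are. All remaining directions can be learned at the parametric rate without suspending the selection rule. Competition adds one latent trait, and only cooperation by all DMs removes it. This tells a regulator when coordination is worth requiring.

The results have limits. The constant in Theorem 3.1 depends on the population and may be large for small windows or high degrees, and we have not studied finite-sample performance. Theorem 3.2(b) does not exclude polynomial rates obtained from the tails of an unbounded enrolment region. Non-polynomial trait models and rivals who select on private signals remain open.

## Appendix A. Proof of Recovery (Theorems 3.1 and 3.3(1))

We treat all $n$ together, with $n=1$ as a case of $S=[n]$. We use affine coordinates on the simplex, so that $\omega=(\lambda,\gamma)\in\mathbb R^{k+n-1}$. Under the protocol,

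$$X=\tilde B_0+B_1+J\delta,\qquad \tilde B_0=B_0+M\sum_j\Gamma_j\bar\theta_j,$$

where $J(\omega)=M(\lambda)$ if $S=[n]$ and $J(\omega)=\gamma_1M(\lambda)$ otherwise. The matrix $J$ is symmetric and almost surely bounded. Define

$$F(\omega,\xi)=(-J(\omega)\xi,\ \xi),\qquad I=\{P\in\mathbb R[\eta,\xi]:P\circ F\equiv0\}.$$

Since $F$ is linear in $\xi$, the ideal $I$ contains the homogeneous components of its elements. Write $I_d=I\cap\mathcal P_d$, $\partial_vP=v^\top\nabla_\xi P$ and $\iota=\mathbf 1\{C(A)=1\}$.

The first lemma translates the rank condition into a statement about $I$.

**Lemma A.1.** *There is $d_0\ge1$ such that, for every $d\ge d_0$, we have $v\in N_S$ if and only if $\partial_vP\in I$ for all $P\in I_d$.*

*Proof.* The vector $(0,v)$ lies in the image of the differential $dF$ exactly when $Jv\in\operatorname{span}_l\{\partial_{\omega_l}J\,\xi\}$. For $\gamma_1\neq0$, this is the condition $Mv\in\operatorname{col}D_S$. So $v\in N_S$ if and only if $(0,v)\in\operatorname{im}dF$ almost everywhere.

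If $P\in I$, then $\nabla P\circ F$ is orthogonal to $\operatorname{im}dF$. For $v\in N_S$, the polynomial $(\partial_vP)\circ F$ thus vanishes almost everywhere, and hence identically.

For the converse we use the Jacobian criterion: the transcendence degree over $\mathbb R$ of a finite family of real polynomials equals the generic rank of its Jacobian. Let $r'$ be this number for the coordinates of $F$, and choose $r'$ coordinates that form a transcendence basis.

For each other coordinate $a$, choose a nonzero $Q_a\in I$ that involves only the basis coordinates and coordinate $a$, and has least degree in coordinate $a$. This degree is positive, and by minimality $\partial_aQ_a\notin I$. The $2m-r'$ vectors $\nabla Q_a\circ F$ are therefore linearly independent almost everywhere. By counting dimensions, their orthogonal complement is $\operatorname{im}dF$ almost everywhere.

Let $d_0\ge1$ bound the degrees of the $Q_a$, and suppose $\partial_vI_d\subset I$. If $Q$ is a homogeneous component of some $Q_a$, of degree $d'$, then $\xi_1^{d-d'}Q\in I_d$, and

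$$0=\partial_v(\xi_1^{d-d'}Q)\circ F=\xi_1^{d-d'}\,(\partial_vQ)\circ F .$$

Thus $(\partial_vQ_a)\circ F=0$ for every $a$, and so $(0,v)\in\operatorname{im}dF$ almost everywhere. ∎

The second lemma gives validity of the instruments.

**Lemma A.2.** *For $P\in I$, $\phi\in C_c^\infty(\mathbb R^{2m})$ and all $b,\omega$,*

$$\int(P(\partial)\phi)(\delta,\,b+J(\omega)\delta)\,d\delta=0 .$$

*Proof.* Fix $\omega$. Since $P$ vanishes on the subspace $\eta+J\xi=0$, we can write $P=\sum_a(\eta+J\xi)_aR_a$ with polynomials $R_a$. As $J$ is symmetric, the integrand equals

$$\sum_a\frac{d}{d\delta_a}\big[(R_a(\partial)\phi)(\delta,b+J\delta)\big].$$

Each bracket has compact support in $\delta$, so the integral is zero. ∎

The third lemma shows that the population satisfies no accidental equations.

**Lemma A.3.** *Let $\varphi$ be the density of $B_1$, and let $R$ be any random vector defined jointly with the type. Then*

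$$h(\delta,x)=\mathbb E[\iota\,\varphi(x-R-J\delta)]$$

*is real analytic on $\mathbb R^{2m}$. A real homogeneous polynomial $Q$ satisfies $Q(\partial)h\equiv0$ if and only if $Q\in I$.*

*Proof.* The Gaussian density is entire, and it is bounded on sets with bounded imaginary part. As $J$ is bounded, $h$ extends to an entire function. On the integrand, $Q(\partial)$ acts as $Q(-J\partial_x,\partial_x)$, which is zero if $Q\in I$.

Conversely, suppose $Q(\partial)h\equiv0$. Then $Q(\partial)^2h(0,\cdot)\equiv0$. Taking the Fourier transform in $x$ and dividing by that of $\varphi$ gives

$$\mathbb E\big[\iota\,Q(-J\xi,\xi)^2e^{-i\xi^\top R}\big]=0\qquad\text{for all }\xi .$$

Replace $\xi$ by $t\xi$, divide by $t^{2\deg Q}$, and let $t\to0$. Dominated convergence yields $\mathbb E[\iota\,Q(-J\xi,\xi)^2]=0$. By A1 and A3, for each $\xi$ the polynomial $\omega\mapsto Q(-J(\omega)\xi,\xi)$ vanishes on a set of positive measure. It therefore vanishes identically. ∎

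*Main proof.* Fix $d\ge d_0$, condition on the centres, and write $G[V]=\mathbb E\,\hat G[V]$. We view $G[V]$ as a map from $\mathcal P_d$ to $\mathbb R^L$, extended linearly in $V$.

On the window, $\mathbf 1\{Z=1\}=\iota$. The sub-density of $(\delta,X)$ on the event $\iota=1$ is $f/|\mathcal B|$ for $\delta\in\mathcal B$, where

$$f(\delta,x)=\mathbb E[\iota\,\varphi(x-\tilde B_0-J\delta)].$$

Let $h(z)=\int\psi(w)f(z+w)\,dw$. Both $f$ and $h$ have the form in Lemma A.3. For $h$, take $R=\tilde B_0+JW_\delta-W_x$ with an independent $(W_\delta,W_x)\sim\psi$. Integration by parts gives

$$(G[1]P)_a=\frac{(-1)^d}{|\mathcal B|}\,(P(\partial)h)(z_a).\tag{1}$$

For $P\in I_d$ we have $P(\partial)f=0$, so Leibniz's rule gives $P(\partial)(v^\top x\,f)=(\partial_vP)(\partial)f$. Hence

$$(G[v^\top X]P)_a=\frac{(-1)^d}{|\mathcal B|}\,\big((\partial_vP)(\partial)h\big)(z_a),\qquad P\in I_d.\tag{2}$$

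The spaces $\{Q(\partial)h:Q\in\mathcal P_d\}$ and $\{Q(\partial)h:Q\in\mathcal P_{d-1}\}$ consist of analytic functions and have dimension at most $L$. A nonzero analytic function vanishes only on a null set. Each new centre therefore almost surely lowers the dimension of the subspace vanishing at all previous centres, until that subspace is zero. So evaluation at $z_1,\dots,z_L$ is almost surely injective on both spaces.

By (1) and Lemma A.3, $\ker G[1]=I_d$. Let $\Pi$ be the orthogonal projector onto $I_d$, and put $Hv=G[v^\top X]\Pi$. By (2) and Lemmas A.3 and A.1, $\ker H=N_S$.

Conditioning on the type and applying Lemma A.2 gives $G[O]\Pi=0$. Consequently

$$G[Y]\Pi=H\theta^*,\qquad H^\dagger(G[Y]\Pi)=\operatorname{proj}_{N_S^\perp}\theta^* .$$

It remains to control the sampling error. The summands of each $\hat G[V]$ are i.i.d. Their variances are bounded uniformly over $\mathcal F$, since $X$ is bounded on the window. So $\hat G[V]-G[V]=O_P(T^{-1/2})$.

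Suppose a matrix $G$ is estimated with error $O_P(T^{-1/2})$. By Weyl's inequality, truncation at $T^{-1/4}$ gives a matrix $G'$ that has the rank of $G$ with probability tending to one, and $G'-G=O_P(T^{-1/2})$. For matrices of equal rank,

$$\|G'^\dagger-G^\dagger\|\le2\|G'^\dagger\|\,\|G^\dagger\|\,\|G'-G\|$$

(Wedin, 1973), and $\|G'^\dagger\|=O_P(1)$ by Weyl's inequality. The pseudo-inverse and the kernel projector $\mathrm{Id}-G^\dagger G$ are thus estimated at the same rate. Applying this first to $G[1]$ and then to $H$ proves the theorem. ∎

## Appendix B. Proofs of Impossibility

### B.1 Theorems 3.2 and 3.3(2)

Absorb the outsiders' fixed incentives into the baseline. This shifts $b$ by a polynomial in $\omega$ and preserves A4. Then

$$X=B+s(\omega),\qquad s(\omega)=M(\lambda)\sum_{j\in S}\gamma_j\theta_j .$$

We give the observer $(X,C)$ in every round, and $Y$ whenever $X\in K$. These determine the actual data.

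The construction divides by a polynomial in frequency space. The first lemma provides contours that avoid its zeros.

**Lemma B.1.** *Let $\Delta(\lambda,\xi)$ be a real polynomial, homogeneous of degree $r$ in $\xi$. Suppose $\Delta(\lambda,\nu)\ne0$ for all $\lambda$ in a closed ball, where $\nu$ is a unit vector. Write $\xi=\xi_1\nu+\xi'$ with $\xi'\perp\nu$. For $\lambda$ in this ball there are smooth functions $\chi_\kappa(\lambda,\xi')$, $\kappa=1,\dots,r^2+1$, that sum to one, have polynomially bounded derivatives of all orders, and satisfy*

$$|\Delta(\lambda,i\xi-\kappa\nu)|\gtrsim(1+\|\xi'\|)^{-r^3}\qquad\text{on the support of }\chi_\kappa .$$

*Proof.* The case $r=0$ is trivial. Otherwise, the polynomial $z\mapsto\Delta(\lambda,z\nu+i\xi')$ has leading coefficient $\Delta(\lambda,\nu)$ and roots $z_1,\dots,z_r$ with $|z_a|\lesssim\|\xi'\|$. Put

$$R_\kappa=\prod_{a,b}(z_a+\bar z_b+2\kappa).$$

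This is symmetric in the roots, and separately in their conjugates. It is therefore a polynomial in $\xi'$ with coefficients smooth in $\lambda$.

Each of the $r^2$ factors has modulus below one for at most one integer $\kappa$. So at every point, some $\kappa\in[r^2+1]$ has $|R_\kappa|\ge1$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ below $1/2$ and $1$ from $1$ onwards, and set

$$\chi_\kappa=\chi(|R_\kappa|^2)\Big/\sum_{\kappa'}\chi(|R_{\kappa'}|^2).$$

The denominator is at least one, so all derivatives are polynomially bounded.

On the support of $\chi_\kappa$ we have $|R_\kappa|^2\ge1/2$, while every factor is $O(1+\|\xi'\|)$. The factors with $a=b$ then give $|\operatorname{Re}z_a+\kappa|\gtrsim(1+\|\xi'\|)^{-r^2}$. The claim follows from

$$\Delta(\lambda,i\xi-\kappa\nu)=\Delta(\lambda,\nu)\prod_a(i\xi_1-\kappa-z_a).\qquad∎$$

The next lemma constructs confounders that imitate a blind direction under all rules at once.

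**Lemma B.2.** *Let $v\in N_S$. For every integer $j\ge1$ there is an integrable function $g_j$ of $(B,\Lambda,\Gamma,C)$ such that, under every rule in $\Theta$,*

$$\mathbb E[g_j\mid X,C]=(v^\top X)^j\qquad\text{on }\{X\in K\}.$$

*If $K$ is bounded, $g_j$ has finite moments of all orders.*

*Proof.* Since $C$ takes finitely many values, we may condition on one of them. Put $\pi(b,\omega)=q(\omega)p(b\mid\omega)$ and

$$\mathcal R\sigma(x)=\int\sigma(x-s(\omega),\omega)\,d\omega .$$

Then $\mathcal R\pi$ is the density of $X$. We seek $\sigma_j$, independent of the rules, with $\mathcal R\sigma_j=(v^\top x)^j\,\mathcal R\pi$.

*Step 1: localisation.* Let $r$ be the maximal rank of $D_S$. By A5 and compactness, finitely many open balls cover the support of $\Lambda$, each with a direction $\nu$ and an $r\times r$ minor $\Delta$ of $D_S$ such that:

- $\Delta(\lambda,\nu)\neq0$ on the closure of the ball;
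- $\nu^\top x$ is bounded below on $K$.

If $r=0$ we take $\Delta=1$. Choose a smooth partition of unity subordinate to these balls. By linearity it suffices to treat one piece $\varrho(\lambda)\pi$.

Where $\Delta\ne0$, the columns used by the minor span $\operatorname{col}D_S$. Since $v\in N_S$, Cramer's rule gives polynomials $a_l(\lambda,\xi)$ with

$$\Delta\,Mv=a_0M\xi+\sum_{l=1}^ka_l\,\partial_lM\,\xi,\tag{3}$$

where $a_0=0$ if $S=[n]$. This holds almost everywhere, so it is a polynomial identity and holds for complex $\xi$.

*Step 2: exponential expansion.* Let $\zeta_\kappa=i\xi-\kappa\nu$ and

$$w_\kappa(\xi,\omega)=(2\pi)^{-m}\chi_\kappa(\lambda,\xi')\,\varrho(\lambda)\,q(\omega)\int e^{-\zeta_\kappa^\top b}\,p(b\mid\omega)\,db .$$

By A4, $w_\kappa$ and its derivatives are Schwartz functions of $\xi$ with compact support in $\omega$. Moreover

$$\varrho(\lambda)\pi(b,\omega)=\sum_\kappa\int w_\kappa\,e^{\zeta_\kappa^\top b}\,d\xi .$$

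To see this, first invert the Fourier transform in $\xi_1$, on which $\chi_\kappa$ does not depend. The result is $\chi_\kappa$ times a function that does not depend on $\kappa$. Then sum over $\kappa$ and invert in $\xi'$. It follows that

$$\mathcal R(\varrho\pi)(x)=\sum_\kappa\iint w_\kappa E_\kappa\,d\xi\,d\omega,\qquad E_\kappa=\exp\big(\zeta_\kappa^\top(x-s(\omega))\big).$$

*Step 3: multiplication by $v^\top x$ is a derivative.* If $S\ne[n]$, use as simplex coordinates all the weights except that of one outsider. On the support of $w_\kappa$ define

$$\mathcal V=\frac1\Delta\Big(a_0\sum_{j'\in S}\gamma_{j'}\partial_{\gamma_{j'}}+\sum_{l=1}^ka_l\,\partial_{\lambda_l}\Big),\qquad \mathcal L=-i\,v^\top\nabla_\xi-\mathcal V,$$

with $\Delta$ and the $a_l$ evaluated at $(\lambda,\zeta_\kappa)$. By (3) and the symmetry of $M$, we have $\mathcal V(\zeta_\kappa^\top s)=v^\top s$. Therefore

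$$\mathcal LE_\kappa=\big(v^\top(x-s)+v^\top s\big)E_\kappa=(v^\top x)E_\kappa .$$

The coefficients of $\mathcal L$ involve neither $x$ nor the rules. By Lemma B.1, they and all their derivatives are polynomially bounded in $\xi$ on the support of $w_\kappa$. We may thus integrate by parts $j$ times in $(\xi,\omega)$. With $\mathcal L^t$ the formal transpose, the function

$$\sigma_j(b,\omega)=\operatorname{Re}\sum_\kappa\int\big((\mathcal L^t)^jw_\kappa\big)\,e^{\zeta_\kappa^\top b}\,d\xi$$

satisfies $\mathcal R\sigma_j=(v^\top x)^j\,\mathcal R(\varrho\pi)$ under every rule.

*Step 4: bounds.* For an integer $\beta>j$, differentiating $q=(q^{1/\beta})^\beta$ shows that all derivatives of $q$ of order at most $j$ are $O(q^{1-j/\beta})$. The same bound then holds for each Schwartz seminorm in $\xi$ of $(\mathcal L^t)^jw_\kappa$. Hence

$$|\sigma_j(b,\omega)|\lesssim q(\omega)^{1-j/\beta}\,(1+\|b\|)^{-m-1}\sum_\kappa e^{-\kappa\nu^\top b}.\tag{4}$$

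Now let $\sigma_j$ denote the sum over all pieces. Let $K'$ be the closed neighbourhood of $K$ with radius $\sup\|s(\omega)\|$, the supremum being over $\Theta$ and the support of $q$. Define

$$g_j=\mathbf 1\{b\in K'\}\,\sigma_j/\pi\qquad\text{where }q>0 .$$

By (4), $\sigma_j=0$ where $q=0$. If $x\in K$ then $x-s(\omega)\in K'$, so $\mathcal R(g_j\pi)(x)=(v^\top x)^j\mathcal R\pi(x)$. This is the required conditional expectation.

Each $\nu^\top b$ is bounded below on $K'$, so (4) gives $\mathbb E|g_j|<\infty$. If $K$ is bounded, then $p$ is bounded away from zero on $K'\times\operatorname{supp}q$, and so $|g_j|\lesssim q^{-j/\beta}$. For any $t\ge1$, choosing $\beta>tj$ gives $\mathbb E|g_j|^t\lesssim\int q^{1-tj/\beta}<\infty$. ∎

*Main proof, part (a).* Take $g=g_1$. The outcomes in the two models differ by $v^\top X-g_1$, which has mean zero given $(X,C)$ on $\{X\in K\}$. Since $Z$ is a function of $(X,C)$ and the rules, the regression functions agree.

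For the second claim, compare $Y=X^\top\theta^*+g_1$ with $Y=X^\top(\theta^*+v)+\varepsilon$. When $X\in K$, draw $\varepsilon$ afresh from the conditional law of $g_1-v^\top X$ given $(X,C)$ under the current rules. Otherwise set $\varepsilon=0$. Then $\varepsilon$ has mean zero given the type and the rules, and the observations have the same law in both models. ∎

*Main proof, part (b).* Choose $v\in N_S$ with $u^\top v=1$, and an integer $\ell\ge1$ with $(\ell+1)\alpha>1$. Put $\epsilon=2T^{-\alpha}$. Let $\phi$ be the standard normal density on $\mathbb R$, and define the Hermite polynomials by $(-1)^j\phi^{(j)}=\mathrm{He}_j\,\phi$.

In model 1, $\theta^*=\epsilon v$, and $O\sim\mathcal N(0,1)$ is independent of the rest of the type. In model 0, $\theta^*=0$, and $O$ has conditional density

$$k_\epsilon(y)=\frac{\phi(y)(1+\Psi(y))_+}{1+e_\epsilon},\qquad\text{where}\quad\Psi(y)=\sum_{j=1}^{\ell}\frac{\epsilon^j}{j!}\,g_j\,\mathrm{He}_j(y),\quad e_\epsilon=\int\phi\,(1+\Psi)_- .$$

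This is a probability density because $\int\phi\Psi=0$. Since $k_\epsilon\le\phi(1+|\Psi|)$, we have $\mathbb E[O^2]\le1+O(\epsilon)$. Both models therefore lie in $\mathcal F$ for large $T$.

We have $(1+\Psi)_-\le|\Psi|^{\ell+1}$, and the $g_j$ have all moments. Thus

$$\mathbb E\int|k_\epsilon-\phi(1+\Psi)|\le2\,\mathbb E[e_\epsilon]=O(\epsilon^{\ell+1}).$$

By Lemma B.2, on $\{X\in K\}$,

$$\mathbb E[\phi(y)(1+\Psi(y))\mid X,C]=\phi(y)\sum_{j=0}^\ell\frac{(\epsilon v^\top X)^j}{j!}\mathrm{He}_j(y).$$

This is the Taylor polynomial in $\epsilon$ of $\phi(y-\epsilon v^\top X)$, the conditional density of $Y$ in model 1. The remainder has $L^1$ norm at most $|\epsilon v^\top X|^{\ell+1}\|\phi^{(\ell+1)}\|_1$, which is $O(\epsilon^{\ell+1})$ as $K$ is bounded.

The laws of one round thus differ by $O(\epsilon^{\ell+1})$ in total variation, uniformly over $\Theta$. Coupling round by round, the laws of the whole history under any adaptive policy differ by $O(T\epsilon^{\ell+1})=o(1)$. The target $u^\top\theta^*$ is $0$ in one model and $2T^{-\alpha}$ in the other. The two error probabilities therefore sum to at least $1-o(1)$. ∎

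### B.2 Unrestricted Heterogeneity (Proposition 1)

It suffices to construct $g_1$ as in Lemma B.2, with $S=[n]$. Write $\vartheta=\sum_j\gamma_j\theta_j$, so that $s=M\vartheta$. For $l\in[m]$ put

$$F_l(b,\omega)=(Mv)_l\int_0^\infty\pi(b+t\mathbf e_l,\omega)\,dt .$$

Since $\partial_{\lambda_l}s=\vartheta_l\mathbf e_l$ and $\partial_{b_l}F_l=-(Mv)_l\,\pi$,

$$\frac{d}{d\lambda_l}F_l(x-s,\omega)=\big(\partial_{\lambda_l}F_l+\vartheta_l(Mv)_l\,\pi\big)(x-s,\omega).$$

The left side integrates to zero over $\omega$. Hence $\sigma=(v^\top b)\,\pi-\sum_l\partial_{\lambda_l}F_l$ satisfies

$$\mathcal R\sigma=\mathcal R\big[(v^\top b+v^\top s)\pi\big]=(v^\top x)\,\mathcal R\pi .$$

The function $\sigma$ does not depend on the rules, and it vanishes where $q$ does.

The cutoffs of DM 1 are bounded below over $\Theta$, and its weights are bounded above and away from zero. So every $b\in K'$ satisfies $b_l\ge-c\,(1+\|b_{-l}\|)$ for a constant $c$, where $b_{-l}$ omits coordinate $l$. By A4,

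$$|\partial_{\lambda_l}F_l|\lesssim\exp\big(-\|b_{-l}\|-(b_l)_+\big),$$

which is integrable over that set. Thus $g_1=\mathbf 1\{b\in K'\}\,\sigma/\pi$ is integrable, and the proof of Theorem 3.2(a) applies. ∎

## Appendix C. Remaining Proofs

### C.1 Cooperation Is Worth One Trait (Corollary 3.4)

At the given point $\lambda$, write the columns of $D_S$ as $A_1\xi,\dots,A_t\xi$. Here $t=k$ if $S=[n]$, and $t=k+1$ otherwise.

Suppose $t\ge m$. The determinant $\det[A_1\xi,\dots,A_m\xi]$ at $\xi=(1,\dots,1)$ is a nonzero polynomial in the $A_l$, as the choice $A_l=\mathbf e_l\mathbf e_l^\top$ shows. When it does not vanish, $D_S$ has rank $m$ almost everywhere, and $N_S=\mathbb R^m$.

Suppose $t<m$. If $v\in N_S$, the exterior product of $Mv$ with the columns of $D_S$ vanishes almost everywhere, and hence identically. So $N_S=\{0\}$ whenever $M(\lambda)$ is invertible and the linear map

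$$y\longmapsto\big(\xi\mapsto y\wedge A_1\xi\wedge\dots\wedge A_t\xi\big)$$

is injective. Each of these two conditions fails on an algebraic set, and the first set is clearly proper.

For the second, take $A_l=\mathbf e_l\mathbf e_l^\top-\mathbf e_m\mathbf e_m^\top$. If $\xi$ has no zero entry, the vectors $A_l\xi$ are independent and orthogonal to $(1/\xi_1,\dots,1/\xi_m)$. Any $y$ in the kernel lies in their span for every such $\xi$. It is therefore orthogonal to all vectors $(1/\xi_1,\dots,1/\xi_m)$, so $y=0$.

The union of these finitely many proper algebraic sets, over the two forms of $D_S$, is the required set. ∎

### C.2 Nonlinear Outcomes (Proposition 2)

The polynomials $P_{ab}=\eta_a(M_0\xi)_b-\eta_b(M_0\xi)_a$ lie in $I$. By Lemma A.2,

$$\mathbb E\big[\mathbf 1\{Z=1\}\,(Y-\Phi(X))\,(P_{ab}(\partial)\phi)(\delta,X)\big]=0\qquad\text{for all }\phi\in C_c^\infty(\mathcal B\times U).$$

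Suppose $\tilde\Phi\in C^1$ satisfies the same equations. With $f$ as in Appendix A, this means $P_{ab}(\partial)\big((\Phi-\tilde\Phi)f\big)=0$ on $\mathcal B\times U$. Put $y(x)=M_0\nabla(\Phi-\tilde\Phi)(x)$. Since $P_{ab}(\partial)f=0$, the equation reduces to

$$y_b\,\partial_{\delta_a}f-y_a\,\partial_{\delta_b}f=0\qquad\text{for all }a,b .$$

Suppose $y(x)\ne0$ at some $x\in U$. Then $\nabla_\delta f(\delta,x)$ is parallel to $y(x)$ for all $\delta\in\mathcal B$, and by analyticity for all $\delta\in\mathbb R^m$. As $m\ge2$, the function $f(\cdot,x)$ is constant along a line. But $f$ is positive, and $f(\delta,x)\to0$ as $\|\delta\|\to\infty$ by dominated convergence, because $J$ is almost surely invertible. This is a contradiction. Hence $y=0$ on $U$, and $\Phi-\tilde\Phi$ is constant there. ∎
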